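# The model-call complexity of continuous-action planning in smooth systems with finitely many unstable directions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to a constant factor in the exponent, how many model calls a deterministic planner needs for ε-optimal control of a discounted, deterministic nonlinear system with continuous actions and unrestricted state dimension. We assume that the $r$th derivatives of the dynamics and rewards are bounded by $r!M_r$, with $M_r^{1/r}$ nondecreasing; that the linearized dynamics contract in all but a fixed number of directions; and that the model can be evaluated exactly at chosen states. The worst-case number of calls is $\varepsilon^{-\Theta(\Lambda)}$, where $\Lambda=\max_r r^{-2}\log\min\{M_r,1/\varepsilon\}$. It is polynomial in $1/\varepsilon$ exactly when $\log M_r=O(r^2)$, which includes the analytic and Gevrey classes. No convexity or regularity of the optimum is needed. For the analytic class we also give an algorithm using $\varepsilon^{-O(\log\log(1/\varepsilon))}$ arithmetic operations, times a polynomial in the dimension, and a lower bound of the same form under the exponential time hypothesis.**

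## I. Introduction

We study online planning for discrete-time nonlinear systems. Given the current state and a simulator, a planner must find an action sequence whose discounted value is within ε of the optimum. Its cost is the number of simulator calls. The appeal of this approach is that the cost need not depend on the state dimension, whereas grid-based dynamic programming is exponential in it [6].

With finitely many actions, optimistic planning needs polynomially many calls in $1/\varepsilon$ [1], [9]. Buşoniu, Páll and Munos extended it to continuous actions with the OPC algorithm [4], and later with SOPC [5]. Their guarantees require $\exp(\Theta(\log^2(1/\varepsilon)))$ calls whenever a problem-dependent branching factor exceeds one. They also require $\gamma L_f<1$, where γ is the discount factor and $L_f$ is the Lipschitz constant of the dynamics. For γ near one, this allows very little instability. This leaves open when continuous actions, like discrete ones, can be planned at a polynomial, dimension-free cost.

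We answer this question for systems whose linearizations contract in all but a fixed number of directions. These include unstable systems whose linearizations are uniformly stabilizable, or uniformly detectable from a fixed number of outputs. Suppose the $r$th derivatives of the model are bounded by $r!M_r$, with $M_r^{1/r}$ nondecreasing. We prove that the best deterministic planner has worst-case cost $n^*(\varepsilon)$ with

$$\log n^*(\varepsilon)=\Theta\Big(\log\frac1\varepsilon\;\cdot\;\max_{r\ge1}\frac{\log\min\{M_r,1/\varepsilon\}}{r^2}\Big).\tag{1}$$

Bounds on finitely many derivatives therefore never give a polynomial rate, while analyticity is much more than is needed. The boundary is the growth rate $M_r=e^{O(r^2)}$.

The upper bound comes from a new algorithm, *sparse-grid planning* (SGP). The uncertainty of a box in OPC is a weighted *sum* of its side lengths. SGP forms signed combinations of samples whose size is governed by a *product* of side lengths. This works because contraction bounds mixed derivatives across blocks of time. Inputs from $r$ different blocks have a total age of order $r^2$, so the system forgets them fast enough to offset derivatives of size $e^{O(r^2)}$. Unstable directions are treated as additional inputs. For this reason SGP, unlike OPC, queries states that need not be reachable from the initial one.

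Other continuous-action planners include HOLOP [18], POLY-HOOT [12] and spectral tree search [15]. The cost of planning at one state with finitely many actions is studied in [2], and the metric entropy of Lipschitz fading-memory systems in [13]. We know of no earlier polynomial, dimension-free guarantee of global near-optimality for the classes considered here.

Several ingredients are borrowed. Sparse grids are due to Smolyak [16]. Dimension-free approximation of holomorphic parametric maps is well developed [7], and our Theorem 4 takes over the role that holomorphy plays there. The additional inputs combine multiple shooting [3] with the idea of determining modes [8], and iterated local charts go back to Yomdin [19]. For linear stabilization, a cost governed by the number of unstable modes appears in [10]. Our lower bounds use the standard adversary argument of information-based complexity [17].

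Section II states the problem and Section III presents SGP. Section IV proves (1), Section V treats running time, and Section VI concludes.

## II. Problem statement

Consider the system $x_{k+1}=f(x_k,u_k)$, with states in $X\subseteq\mathbb R^p$ and actions in $U=[0,1]^d$. For an initial state $x_0\in X$, a reward function ρ and a discount $\gamma\in(0,1)$, let

$$v(\boldsymbol u)=\sum_{k=0}^\infty\gamma^k\rho(x_k,u_k),\qquad v^*=\sup_{\boldsymbol u}v(\boldsymbol u).$$

A sequence is *ε-optimal* if $v(\boldsymbol u)\ge v^*-\varepsilon$. We call $g=(f,\rho)$ the *model*.

Norms are Euclidean unless stated otherwise, and $\|D^rg\|$ is the operator norm of the $r$-linear derivative. We write $\sigma_j$ for the $j$th largest singular value (zero if $j>p$), $P_V$ for the orthogonal projection onto $V$, and $X^\varsigma$ for the open ς-neighborhood of $X$.

A *smoothness profile* is a sequence $M_r\in[2,\infty]$, $r\ge1$, such that $L:=M_1$ is finite and $M_r^{1/r}$ is nondecreasing. Fix a profile, a radius $\varsigma\in(0,1]$, and integers $q\ge0$ and $T\ge1$.

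*Assumption 1:* The model has the following properties.

(i) $f(X\times U)\subseteq X$ and $\rho(X\times U)\subseteq[0,1]$.

(ii) Whenever $M_r<\infty$, the model is $C^r$ on $X^\varsigma\times U$ and satisfies $\|D^rg\|\le r!M_r$ there.

(iii) For every initial state in $X$ and all actions, $\sigma_{q+1}(\partial x_T/\partial x_0)\le1/2$.

The profile $M_r=L^r$ describes analytic models, and $M_r=L^r(r!)^\alpha$ describes Gevrey models. Finite smoothness corresponds to $M_r=\infty$ for large $r$.

Condition (iii) limits the number of unstable directions, which may vary with the state and need not be known. It holds with $q=0$ for contracting systems, and with $q=p$ for every system. More generally, suppose that along each trajectory $D_xf(x_k,u_k)=A_k+R_k$, where $\operatorname{rank}R_k\le q_0$ and $\|A_{T-1}\cdots A_0\|\le1/2$. By telescoping, $\partial x_T/\partial x_0$ differs from $A_{T-1}\cdots A_0$ by a matrix of rank at most $q_0T$. So (iii) holds with $q=q_0T$. Uniformly exponentially stabilizing feedback gains for the linearizations give such a splitting with $q_0=d$. Observer gains give one with $q_0$ equal to the number of outputs.

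A *planner* knows $X$, $x_0$, γ, ε and the parameters above. It adaptively and deterministically evaluates $g$ at points of $X^\varsigma\times U$, and then returns a sequence. Let $n^*(\varepsilon)$ be the smallest number of calls with which a planner can guarantee ε-optimality under Assumption 1, over all $p$, $X$ and $x_0$.

Throughout, $\varepsilon\le1/3$ and $E=\log(1/\varepsilon)$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma,d,q,T,\varsigma,L$.

## III. Sparse-grid planning

Until Theorem 8 we take $T=1$ and, without loss of generality, $q\le p$. Of condition (ii) we use only

$$\|Dg\|\le L,\qquad \|D^rg\|\le A^{r^2}\quad(1\le r\le2m),\tag{2}$$

where $A\ge2$ and the integer $m\ge2$ will be chosen later. Let $K$ be the least integer with $\gamma^K/(1-\gamma)\le\varepsilon/4$. Put $\bar d=d+q$, $W=[0,1]^{\bar d}$, and

$$\delta=\frac{\varsigma}{100A^4},\qquad s=\frac1{\lceil16L\bar d/\delta\rceil},\qquad\eta=\frac{\delta\varepsilon}{4KL^K}.$$

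We first define the approximation scheme. Let $A_1=6A$, and let $B$ be the least integer with $(7/8)^B\le A_1^{-4}$. Divide the times $0,\dots,K-1$ into $J=\lceil K/B\rceil$ blocks, so that time $k$ belongs to block $\lfloor k/B\rfloor$.

For $\ell\in\{0,1,\dots\}^J$ and $w\in W^K$, let $R_\ell w$ be obtained by rounding each coordinate in block $i$ down to the grid $2^{-\ell_i}\{0,\dots,2^{\ell_i}-1\}$. For a vector-valued function $G$ on $W^K$ and a level $N$, define

$$\Delta_\ell G(w)=\sum_{S\subseteq\{i:\ell_i>0\}}(-1)^{|S|}G(R_{\ell-\mathbf 1_S}w),\qquad \mathcal S_NG=\sum_{|\ell|\le N}\Delta_\ell G,\tag{3}$$

where $|\ell|=\sum_i\ell_i$. There are at most $2^{J+N}$ indices with $|\ell|\le N$. Hence $\mathcal S_NG$ is determined by at most $2^{J+N+B\bar dN}$ samples of $G$, and $\sup\|\mathcal S_NG\|\le2^{2J+N}\sup\|G\|$. Functions of fewer variables are regarded as functions on $W^K$.

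SGP builds a tree. A node at depth $k$ consists of a subspace $V\subseteq\mathbb R^p$ and a *chart* $\Phi:W^k\to V$, which can be evaluated with $k$ model calls. Each argument $w_j=(a_j,b_j)$ consists of a rescaled action $a_j\in[0,1]^d$ and an additional input $b_j\in[0,1]^q$. The root has $\Phi=x_0$ and $V=\operatorname{span}\{x_0\}$.

Write $\bar x=\Phi(0)$, and call a node *live* if $\operatorname{dist}(\bar x,X)\le2\delta$. To expand a live node, divide $U$ into cells $\bar u+s[0,1]^d$ and do the following for each cell.

1. Sample $G(w,a)=g(\Phi(w),\bar u+sa)$, and store $(\hat f,\hat\rho)=\mathcal S_NG$.

2. Compute a matrix $H$ with $\|H-D_xf(\bar x,\bar u)P_V\|\le0.01$. By (2), forward differences of step $\delta/\sqrt{\dim V}$ along an orthonormal basis of $V$ suffice. Let $Q\in\mathbb R^{p\times q}$ contain the first $q$ left singular vectors of $H$.

3. Let $V'$ be the span of the columns of $Q$ and of the state components of the samples in step 1. For each $\bar y$ in the lattice $Q^\top f(\bar x,\bar u)+s\mathbb Z^q$ with $\|\bar y-Q^\top f(\bar x,\bar u)\|_\infty\le4L\delta$, create a child with subspace $V'$ and chart $\Phi'(w,a,b)=F(\Phi(w),a,b)$, where

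$$F(x,a,b)=(P_{V'}-QQ^\top)f(x,\bar u+sa)+Q(\bar y+sb).\tag{4}$$

The map $F$ overwrites the potentially unstable coordinates of the next state with the input $b$. What remains is a contraction.

*Lemma 2:* The image of every chart has diameter at most δ. At a live node, the closed ball $\mathcal B$ of radius $3\delta$ about $\bar x$ lies in $X^\varsigma$. Each map (4), restricted to $(\mathcal B\cap V)\times W$, satisfies $\|D_xF\|\le5/8$ and $\|D^rF\|\le A^{r^2}$ for $1\le r\le2m$.

*Proof:* The ball contains a point of $X$, and lies in $X^\varsigma$ because $5\delta<\varsigma$. For $x\in\mathcal B$ and $u$ in the cell, (2) gives

$$\|D_xf(x,u)-D_xf(\bar x,\bar u)\|\le4\delta A^4\le0.04.$$

By (iii), $\|(I-QQ^\top)H\|=\sigma_{q+1}(H)\le0.55$. Hence $\|(I-QQ^\top)D_xf(x,u)P_V\|\le0.6$. Since $P_{V'}-QQ^\top=P_{V'}(I-QQ^\top)$, this bounds $D_xF$. The other derivative bounds follow from (2) and the choice of $s$.

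If Φ has diameter at most δ, then its image lies in the convex set $\mathcal B\cap V$. So $\Phi'$ has diameter at most $5\delta/8+Ls\sqrt d+s\sqrt q\le\delta$, and the first claim follows by induction. ■

The finished tree predicts the value of any sequence $\boldsymbol u$ without further calls. Start at the root with empty $w$. At depth $k$, select a cell containing $u_k$, write $u_k=\bar u+sa_k$, and record $\hat\rho_k=\hat\rho(w,a_k)$. Then choose a child created for that cell, and $b_k\in[0,1]^q$, such that

$$\bar y+sb_k=Q^\top\hat f(w,a_k).\tag{5}$$

Append $(a_k,b_k)$ to $w$ and continue from that child. The prediction is $\hat v(\boldsymbol u)=\sum_{k<K}\gamma^k\hat\rho_k$. Breaking ties with half-open cells makes $\hat v$ constant on cubes of side $s2^{-N}$, so it can be maximized by enumeration.

**Algorithm 1** Sparse-grid planning

> **input:** state $x_0$, model $g$, accuracy ε, parameters $A$ and $N$
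> create the root
> **for** $k=0,\dots,K-1$ **do** expand every live node at depth $k$
> **output** a maximizer of $\hat v$ over $U^K$, followed by zeros

## IV. Analysis

We first show that accurate sparse grids give a near-optimal sequence (Proposition 3). The central step is a bound on the mixed derivatives of a contracting system (Theorem 4), which yields the required accuracy (Lemma 5). We then give a tool for lower bounds (Lemma 6), define the complexity exponent (Definition 7), and prove the main result (Theorem 8).

*Proposition 3:* Suppose $\sup\|\mathcal S_NG-G\|\le\eta$ in every expansion. Then the prediction is well defined and, however ties are broken,

$$\hat v(\boldsymbol u)-\varepsilon/4\le v(\boldsymbol u)\le\hat v(\boldsymbol u)+\varepsilon/2\quad\text{for all }\boldsymbol u.$$

In particular, SGP returns an ε-optimal sequence.

*Proof:* Let $x_k$ be the true trajectory. We show by induction that at depth $k$,

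$$\|\Phi(w)-x_k\|\le(L^k-1)\eta.\tag{6}$$

The right side is at most δ, so (6) and Lemma 2 imply that the node is live. Also,

$$\|\hat f(w,a_k)-f(\bar x,\bar u)\|\le\eta+L(\delta+s\sqrt d)\le3L\delta,$$

so a child satisfying (5) exists.

Write $f_k=f(\Phi(w),u_k)$ and $\hat f_k=\hat f(w,a_k)$. Since $\hat f_k\in V'$, equations (4) and (5) give

$$\Phi'(w,a_k,b_k)-f_k=(I-P_{V'}+QQ^\top)(\hat f_k-f_k).$$

The matrix on the right is an orthogonal projection. The error at depth $k+1$ is therefore at most $\eta+L(L^k-1)\eta\le(L^{k+1}-1)\eta$, which proves (6).

Each predicted reward is then within $L^K\eta\le\varepsilon/(4K)$ of the true one. The rewards from time $K$ on contribute between $0$ and $\varepsilon/4$. ■

Now let the inputs depend on variables $t_0,\dots,t_{J-1}$, one per block, and write $\partial_S=\prod_{i\in S}\partial/\partial t_i$. For $h>0$ and a function $z(t)$, define at a fixed $t$

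$$\phi_i(z)=\sum_{S:\,\min S=i}h^{|S|}\|\partial_Sz\|.$$

This collects the mixed derivatives whose oldest block is $i$. Define the weights

$$\psi_k(i)=(7/8)^{\max\{0,\,k-(i+1)B\}}\ \text{ if }iB\le k,\qquad\psi_k(i)=0\ \text{ otherwise}.$$

In the next two proofs, the norm of a pair is the sum of the norms of its entries. The earlier derivative bounds remain valid for this norm. The symbol $D_x$ denotes the derivative in the first argument.

*Theorem 4:* Let $z_{k+1}=F_k(z_k,\chi_k(t))$, with $z_0$ independent of $t$. Suppose that along the trajectory $\|D_xF_k\|\le3/4$ and $\|D^rF_k\|\le A_1^{r^2}$ for $r\ge1$. For $r\ge2$, the latter bound is needed only on the directions occurring in (7) below. If

$$\phi_i(\chi_k)\le\mu\psi_k(i)\ \text{ for all }i,k,\qquad\text{with }\mu\le10^{-4}A_1^{-14},$$

then $\phi_i(z_k)\le32A_1\mu\psi_k(i)$ for all $i,k$.

*Proof:* The claim holds at $k=0$. Assume it at $k$, and put $Z=(z_k,\chi_k)$ and $\nu=33A_1\mu$. Then $\phi_i(Z)\le\nu\psi_k(i)$. The chain rule gives

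$$\partial_Sz_{k+1}=\sum_{\{S_1,\dots,S_r\}}D^rF_k(Z)[\partial_{S_1}Z,\dots,\partial_{S_r}Z],\tag{7}$$

where the sum is over the partitions of $S$. Multiply by $h^{|S|}$ and sum over all $S$ with minimum $i$. The parts of a partition have distinct minima, and ordering the parts by their minima gives

$$\phi_i(z_{k+1})\le\tfrac34\phi_i(z_k)+A_1\phi_i(\chi_k)+\psi_k(i)\sum_{r\ge2}A_1^{r^2}\nu^r\sum_{i_2<\dots<i_r}\psi_k(i_2)\cdots\psi_k(i_r).\tag{8}$$

Let $\beta=A_1^{-4}$. Starting from the most recent block, the nonzero weights are at most $1,1,\beta,\beta^2,\dots$. The innermost sum in (8) is therefore at most

$$\prod_{j=0}^{r-2}\sum_{l\ge j}\beta^{\max\{0,l-1\}}\le3^{r-1}\beta^{(r-2)(r-3)/2}.$$

Since $r^2-2(r-2)(r-3)\le13$, the last term of (8) is at most

$$\psi_k(i)\,\nu A_1^{13}\sum_{r\ge2}(3\nu)^{r-1}\le6A_1^{13}\nu^2\psi_k(i)\le A_1\mu\psi_k(i).$$

Thus $\phi_i(z_{k+1})\le26A_1\mu\psi_k(i)$. As $\psi_{k+1}(i)\ge\frac78\psi_k(i)$, the induction is complete. ■

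Condition (2) supplies only $2m$ derivatives, which may be fewer than $J$. We therefore apply Theorem 4 to a nearby system that depends polynomially on old inputs.

*Lemma 5:* There is a constant $C_1$, independent of $A$, $m$ and ε, with the following property. If

$$m^2\log A\ge C_1(E+\log A),\tag{9}$$

then the hypothesis of Proposition 3 holds for a level $N\le C_1(E+\log A)$ that does not depend on the model.

*Proof:* Let $G$ belong to a node at depth $k<K$. Let $F_0,\dots,F_{k-1}$ be the maps (4) along the path from the root, and set $F_k(x,a,b)=g(x,\bar u+sa)/(2L)$. All these maps satisfy the derivative bounds of Lemma 2. With $z_0=x_0$ and $z_{j+1}=F_j(z_j,w_j)$, we have $G=2Lz_{k+1}$.

*Step 1: forgetting old blocks.* For $j\le k$, let $c_j$ be the value of $z_j$ when all blocks $i\le\lfloor j/B\rfloor-m$ of $w$ are set to zero. Then $(c_j,w_j)$ depends on at most $m$ blocks. If any block was changed, the two input sequences still agree for the last $(m-1)B$ steps. Lemma 2 and the inequality $5/8\le(7/8)^3$ give

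$$\|z_j-c_j\|\le\delta A_1^{-12(m-1)}\le\lambda/2,\qquad\lambda:=A^{-6m}.$$

*Step 2: a Taylor system.* Define

$$\tilde F_j(x,c,w_j)=\sum_{l=0}^m\frac1{l!}D_x^lF_j(c,w_j)[x-c]^l,\qquad\tilde z_{j+1}=\tilde F_j(\tilde z_j,c_j,w_j),\qquad\tilde z_0=x_0.$$

Derivatives in $x$ are taken within the subspace of the node at depth $j$, which also contains $\tilde z_j$. For $\|x-c\|\le\lambda$, the inequality $l^2\le2m(l-1)$ for $2\le l\le m$ gives

$$\|D_x\tilde F_j\|\le\tfrac58+\sum_{l=2}^mA^{l^2}\lambda^{l-1}\le\tfrac34.$$

Put $\zeta=A^{-4m^2}$, and note that $\zeta\le\lambda/2$. By Taylor's theorem,

$$\|\tilde F_j(z_j,c_j,w_j)-z_{j+1}\|\le\frac{A^{(m+1)^2}\lambda^{m+1}}{(m+1)!}\le\frac\zeta6.$$

Induction now gives $\|\tilde z_j-z_j\|\le\zeta$ for $j\le k+1$, and $\|\tilde z_j-c_j\|\le\lambda$ for $j\le k$.

*Step 3: mixed derivatives.* Let block $i$ of $w\in W^K$ move affinely with $t_i$, at speed at most one in each coordinate. Choose $h$ by $33A_1h\bar d=10^{-4}A_1^{-14}$. Then $\phi_i(w_j)\le h\bar d\,\psi_j(i)$.

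The trajectory defining $c_j$ depends on at most $m$ variables, so (7) involves only derivatives of order at most $m$. Theorem 4 applies to it and gives

$$\phi_i\big((c_j,w_j)\big)\le33A_1h\bar d\,\psi_j(i).$$

We next apply Theorem 4 to $\tilde z$, with $\chi_j=(c_j,w_j)$. The state $\tilde z_{j+1}$ is a polynomial in $\tilde z_j$ whose coefficients are $C^m$ functions of at most $m$ of the $t_i$. Hence all $\partial_S\tilde z_j$ exist and are continuous, and each nonzero term of (7) differentiates in $\chi_j$ at most $m$ times.

Regard $\tilde F_j$ as a function of $x-c$ and χ. For $\|x-c\|\le\lambda$, a derivative of order $i\le m$ in the former and $n\le m$ in the latter has norm at most

$$\sum_{l=i}^m\frac{A^{(l+n)^2}\lambda^{l-i}}{(l-i)!}\le3A^{(i+n)^2},$$

because $(l+n)^2-(i+n)^2\le4m(l-i)$. Returning to the variables $(x,\chi)$ costs a factor $2^r$ at order $r$, and $3\cdot2^rA^{r^2}\le A_1^{r^2}$. So Theorem 4 applies and yields

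$$\|\partial_S\tilde z_{k+1}\|\le h^{-|S|}\le h^{-J}\qquad(S\ne\emptyset).$$

*Step 4: summation.* For $\ell\ne0$, the difference $\Delta_\ell\tilde z_{k+1}$ is the integral of such a mixed derivative over a box with sides $2^{-\ell_i}$, for those $i$ with $\ell_i>0$. Its norm is at most $h^{-J}2^{-|\ell|}$. By telescoping and continuity, the sum over all $\ell$ equals $\tilde z_{k+1}$. Moreover,

$$\sum_{|\ell|>N}2^{-|\ell|}\le2^{-N/2}(1-2^{-1/2})^{-J}\le4^J2^{-N/2}.$$

Combining this with Step 2 and the norm bound for $\mathcal S_N$, we obtain

$$\sup\|\mathcal S_NG-G\|\le2L(4/h)^J2^{-N/2}+2L\cdot2^{2J+N+1}A^{-4m^2}.$$

We have $K=O(E)$, $J\le K/B+1$, $B\ge\log A$ and $\log(4/h)=O(\log A)$. Thus both $J\log(4/h)$ and $\log(1/\eta)$ are $O(E+\log A)$. Some $N=O(E+\log A)$ makes the first term at most $\eta/2$. Condition (9), with $C_1$ large enough, does the same for the second. ■

For lower bounds, let $K_\varepsilon=O(E)$ be the least integer with $\gamma^{K_\varepsilon}/(1-\gamma)\le\varepsilon$.

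*Lemma 6:* Fix the dynamics, and let $y$ be a subvector of the state. Suppose that at time $k$ there are $\mathcal N$ reachable states whose subvectors $y^1,\dots,y^{\mathcal N}$ are orthogonal and have a common norm $\Gamma\le1$, with $\gamma^k\Gamma^2\ge20\varepsilon$. A planner that is ε-optimal for every reward

$$\rho_\theta=\sin^2(\theta^\top y/2),\qquad\|\theta\|\le1,$$

makes more than $\mathcal N/2-K_\varepsilon$ calls in the worst case.

*Proof:* Run the planner with $\theta=0$. Let $Y$ be the span of the $y$-subvectors of its queries and of the first $K_\varepsilon$ states on the returned trajectory. If the claim fails, then $\dim Y\le\mathcal N/2$. Since $\sum_j\|P_Yy^j\|^2\le\Gamma^2\dim Y$, some $y^j$ is at distance at least $\Gamma/\sqrt2$ from $Y$.

Let θ be the unit vector along $y^j-P_Yy^j$. With reward $\rho_\theta$, the planner receives the same answers and returns the same sequence, whose value is at most ε. But

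$$v^*\ge\gamma^k\sin^2(\Gamma/\sqrt8)\ge\gamma^k\Gamma^2/9>2\varepsilon,$$

a contradiction. ■

Note that $\rho_\theta$ takes values in $[0,1]$, and all its derivatives have norm at most $1/2$.

*Definition 7:* The *planning exponent* of a profile at accuracy ε is

$$\Lambda=\Lambda(\varepsilon)=\max_{r\ge1}\frac{\min\{\log M_r,E\}}{r^2}.$$

The maximum is attained, and $\log2\le\Lambda\le E$.

*Theorem 8:* There are $c,C,\varepsilon_0>0$, depending only on $\gamma,d,q,T,\varsigma,L$, such that for every profile and every $\varepsilon\le\varepsilon_0$, the deterministic planning cost under Assumption 1 satisfies

$$\varepsilon^{-c\Lambda(\varepsilon)}\le n^*(\varepsilon)\le\varepsilon^{-C\Lambda(\varepsilon)}.$$

The lower bound holds even for known dynamics with $\|D_xf\|\le1/2$.

*Proof of the upper bound:* Let $m=\lfloor\frac13\sqrt{E/\Lambda}\rfloor$. For $r\le2m$ we have $\Lambda r^2<E$, so Definition 7 forces $\log M_r\le\Lambda r^2$. Hence $\|D^rg\|\le(2e^\Lambda)^{r^2}$ for these $r$.

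Group $T$ steps into one, with action set $U^T$, discount $\gamma^T$ and reward $T^{-1}\sum_{j<T}\gamma^j\rho(x_j,u_j)$. Values are divided by $T$, so we plan at accuracy $\varepsilon/T$. The new model is defined on the neighborhood of radius $\varsigma L^{-T}$, has first derivative bounded by a constant, and satisfies (iii) in one step.

Suppose two maps have $r$th derivatives bounded by $A'^{\,r^2}$ and $A''^{\,r^2}$, with $A',A''\ge1$. An $r$-element set has at most $2^{r^2}$ partitions, so the chain rule bounds the derivatives of their composition by $(2A'A'')^{r^2}$. The new model therefore satisfies (2) with $A=e^{C_2\Lambda}$, for any sufficiently large constant $C_2$. Let $C_1$ be the constant of Lemma 5 for this model, enlarged to absorb the change of accuracy, and take $C_2\ge72C_1$.

If $m<\max\{2,\sqrt{2C_1}\}$, then $E=O(\Lambda)$. In this case we simulate all sequences on a grid of mesh $e^{-O(E)}$ over a horizon $O(E)$, and return the best. By Lipschitz continuity this is ε-optimal, and it costs $e^{O(E^2)}=e^{O(\Lambda E)}$ calls.

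Otherwise $m\ge\frac16\sqrt{E/\Lambda}$. Then $m^2\log A$ is at least $2C_1E$ and at least $2C_1\log A$, so (9) holds. By Lemma 5 and Proposition 3, SGP succeeds with $N=O(E)$.

It remains to count calls. As $B=O(\Lambda)$, each sparse grid has $e^{O(\Lambda E)}$ points, and each point costs at most $K$ calls. Every subspace below the root is spanned by the samples of one sparse grid and $q$ further vectors, so step 2 also costs $e^{O(\Lambda E)}$ calls. A node has at most $s^{-d}(8L\delta/s+1)^q=A^{O(1)}$ children. The tree thus has $A^{O(K)}=e^{O(\Lambda E)}$ nodes, and the total cost is $e^{O(\Lambda E)}$.

*Proof of the lower bound:* We build a contracting system that stores many input histories as orthogonal vectors. Let $r$ attain the maximum in Definition 7, so that $\Lambda r^2\le E$ and $\Lambda r^2\le\log M_r$. Let $k=\lceil c_0\Lambda r\rceil$, where $c_0\le1/2$ is fixed below. Then

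$$6^{k-1}\le e^{\Lambda r}\le M_r^{1/r}.\tag{10}$$

Only the first action coordinate, denoted $u$, is used. The first part of the state is a delay line $z=(z_0,\dots,z_{k-1})$ with

$$z^+=(u,z_0/4,\dots,z_{k-2}/4).$$

From any value it can be steered in $k$ steps to any point of the set $\mathcal Z$ below. Define also the frequency set Ξ:

$$\mathcal Z=\prod_{j=0}^{k-1}4^{-k}\{0,\dots,4^{k-j}-1\},\qquad\Xi=\prod_{j=0}^{k-1}2\pi4^j\{0,\dots,4^{k-j}-1\}.$$

Both sets have $2^{k(k+1)}$ elements. Let

$$\varphi(z)=|\Xi|^{-1/2}\big(e^{\mathrm i\xi^\top z}\big)_{\xi\in\Xi},\tag{11}$$

where complex vectors are regarded as real vectors of twice the length. By discrete Fourier orthogonality, the vectors $\varphi(z)$, $z\in\mathcal Z$, are orthonormal. Also $\|D^j\varphi\|\le\Omega^j$, where $\Omega=2\pi4^k\sqrt k\le26\cdot6^{k-1}$.

The second part of the state is $y=(y_0,\dots,y_{nk+1})$, with $n\ge1$ fixed below. Put $\tau=e^{-80}6^{-(k-1)r}$ and

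$$y_0^+=0,\qquad y_{j+1}^+=\begin{cases}\tau\,\varphi(z)\otimes y_j,&j\in\{k,2k,\dots,nk\},\\ y_j/4,&\text{otherwise}.\end{cases}$$

Initially $y_0=1\in\mathbb C$ and all other coordinates vanish. The set $X=\{\|y\|\le1\}$ is invariant, and $\|y\|\le2$ on $X^\varsigma$. There the $j$th derivative of the nonlinear part of $f$ has norm at most

$$\tau(2\Omega^j+j\Omega^{j-1})\le\tau\,78^j6^{(k-1)j}\le\tfrac14\,j!\,6^{(k-1)(j-r)},$$

using $78^j\le e^{78}j!$. This is at most $j!/4$ for $j\le r$. For $j>r$ it is at most $j!M_j/4$, by (10) and the monotonicity of $M_j^{1/j}$. It follows that $\|D_xf\|\le1/2$, and that Assumption 1 holds with every reward $\rho_\theta$.

The values of $z$ at times $k,2k,\dots,nk$ can be chosen independently in $\mathcal Z$. At time $nk+1$, this gives $\mathcal N\ge2^{nk^2}$ orthogonal values of $y$, with a common norm $\Gamma\ge(\tau4^{-k})^n$. For some $C_3=C_3(\gamma)\ge1$,

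$$-\log(\gamma^{nk+1}\Gamma^2)\le C_3\,n\,(1+(k-1)r).$$

Take

$$c_0=\frac1{4C_3},\qquad n=\Big\lfloor\frac{E}{2C_3(1+(k-1)r)}\Big\rfloor.$$

Since $(k-1)r\le c_0E$, we have $n\ge1$ whenever $E\ge4C_3$. For small ε we also have $\gamma^{nk+1}\Gamma^2\ge e^{-E/2}\ge20\varepsilon$. Finally, $1+(k-1)r\le kr$ gives

$$\log_2\mathcal N\ge nk^2\ge\frac{Ek}{4C_3r}\ge c_0^2\Lambda E.$$

Lemma 6 completes the proof, because $K_\varepsilon=O(E)$ and $\Lambda\ge\log2$. ■

*Corollary 9:* For deterministic planners under Assumption 1, the following hold as $\varepsilon\to0$.

(a) The cost $n^*(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\sup_r r^{-2}\log M_r<\infty$.

(b) If $M_r=L^{r^\alpha}$ with $\alpha>2$, then $\log n^*=\Theta(E^{2-2/\alpha})$.

(c) If $M_r$ is finite exactly for $r\le r_0$, then $\log n^*=\Theta(E^2/r_0^2)$.

*Proof:* As ε decreases, Λ increases to $\sup_r r^{-2}\log M_r$, which gives (a). In (b), the maximum is attained next to $r=(E/\log L)^{1/\alpha}$. In (c), it is attained at $r=r_0+1$ once $E$ is large. ■

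Thus the order of the general OPC bound is unavoidable under finite smoothness, and it can be improved all the way to a polynomial for smoother models. The improvement needs a condition such as (iii). The condition $\gamma L_f<1$ of [4] cannot replace it.

*Proposition 10:* For every γ and every profile, there is a class of analytic, scalar-input problems satisfying (i), (ii) and $\gamma L_f<1$ on which every deterministic planner needs $e^{cE^2}$ calls for small ε.

*Proof:* Let $\tau=\min\{1/10,(1/\gamma-1)/3\}$ and $\beta=1+\tau$. On the whole state space, consider

$$z^+=(u,\beta z_0,\dots,\beta z_{k-2}),\qquad y^+=\tau\varphi(z).$$

Here φ is given by (11), with frequencies $\xi_j\in2\pi\beta^{-j}\{0,\dots,n_j-1\}$ and $n_j=\lceil\beta^j/(2\pi\sqrt k)\rceil$. All frequencies have norm at most one. Hence (i) and (ii) hold with the rewards $\rho_\theta$, and $L_f\le1+2\tau<1/\gamma$ is a Lipschitz constant for the norm $\|x\|+|u|$ used in [4].

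The points with $z_j\in(\beta^j/n_j)\{0,\dots,n_j-1\}$ are reachable at time $k$. At time $k+1$ they give orthogonal values of $y$ with norm τ. Their number is at least $\beta^{k(k-1)/2}(2\pi\sqrt k)^{-k}$. Apply Lemma 6 with the largest $k$ such that $\gamma^{k+1}\tau^2\ge20\varepsilon$. ■

## V. Running time

As in [4], cost has so far meant model calls. Maximizing $\hat v$ by enumeration needs no calls, but may take $e^{O(E^2)}$ evaluations of the predictor. For analytic models we now account for all computation.

*Theorem 11:* Let $M_r=L^r$ and let Assumption 1 hold.

(a) An ε-optimal sequence and an ε-approximation of $v^*$ can be computed with $\operatorname{poly}(p)\,e^{O(E\log E)}$ real arithmetic operations. Here a model call, a test of the distance to $X$, or a singular value decomposition counts as $\operatorname{poly}(p)$ operations.

(b) Let γ be rational. Unless the exponential time hypothesis fails, no Turing machine approximates $v^*$ within ε in time $\operatorname{poly}(\text{input size})\,e^{o(E\log E)}$. This holds even for explicitly given polynomial models with a scalar action and $\|D_xf\|\le1/2$.

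*Proof of (a):* Group steps so that $T=1$, and work at accuracy $\varepsilon/2$. Build the tree with $V=\mathbb R^p$ at every node and with a constant $A$ such that $\|D^2g\|\le A^4$. The tree has $e^{O(K)}$ nodes. The contraction and diameter bounds of Lemma 2 still hold, and Proposition 3 holds for any approximation of $G$ with error η. We replace sparse grids by polynomial interpolation.

Complexification increases the norm of an $r$-linear map by at most $2^r$. So the Taylor series of the model extend each map (4) to complex balls of a constant radius ω, on which $\|D_xF\|\le3/4$ and $\|D_wF\|\le1$. A complex change of size less than ω in one coordinate of $w$ then moves every later state by less than ω. Hence, in each coordinate separately, $G$ is holomorphic on the ω-neighborhood of $[0,1]$, with oscillation bounded by a constant.

Chebyshev interpolation of degree $n$ in one coordinate therefore has error at most $Ce^{-cn}$, and its operator norm is at most $n+1$. Telescoping over the coordinates bounds the error of tensor interpolation by $\bar dK(n+1)^{\bar dK}Ce^{-cn}$. Some $n=O(K^2)$ makes this at most η, at cost $\operatorname{poly}(p)K^{O(K)}$.

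On each path of length $K$, maximize $\sum_{k<K}\gamma^k\hat\rho_k$ over $w\in W^K$ subject to (5). This is a polynomial program with $O(K)$ variables, $O(K)$ constraints and degree $K^{O(1)}$. By Proposition 3, every action sequence yields a feasible point on some path, and every feasible point predicts the value of its actions.

Renegar [14] shows that feasibility of $l$ polynomial equations and inequalities of degree $\Delta\ge2$ in $j$ real variables can be decided with $(l\Delta)^{O(j)}$ operations. Bisect on the objective to precision $\varepsilon/8$. Then bisect on the coordinates, to locate the actions of a corresponding feasible point within $e^{-CK}$. For $C$ large, Lipschitz continuity shows that this rounding loses at most $\varepsilon/4$ in value. Each path needs $\operatorname{poly}(K)$ feasibility tests, and $K=O(E)$.

*Proof of (b):* In the $k\times k$ Clique problem, a graph has $k$ rows of $k$ vertices, and one asks for a clique with one vertex in each row. Under the exponential time hypothesis, it has no $2^{o(k\log k)}$ algorithm [11].

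Let $\pi_1,\dots,\pi_k$ be the Lagrange polynomials of the nodes $1/k,\dots,k/k$. For complex $|u|\le2$,

$$|\pi_a(u)|\le\frac{(3k)^{k-1}}{(a-1)!(k-a)!}\le(6e)^k.$$

Thus $\Pi(u)=50^{-k}(\pi_1(u),\dots,\pi_k(u))$ has norm at most $1/2$ on this disc.

The state consists of vectors $y_0,\dots,y_{k-1}\in\mathbb R^k$, one per row, and scalars $z_0,\dots,z_k$. Initially $z_0=1$ and the other coordinates vanish. Set

$$y_0^+=\Pi(u),\qquad y_{j+1}^+=y_j/2,\qquad z_0^+=0,\qquad z_{j+1}^+=z_j/2,$$

$$\rho=1-10^{-5}z_k^2\sum y_{i,a}^2\,y_{j,b}^2.$$

The sum runs over nonadjacent vertices $(i,a)$, $(j,b)$ with $i<j$. The description has size $\operatorname{poly}(k)$. With $X$ the unit ball, Assumption 1 follows from Cauchy's estimates, since ρ has degree at most six and $|1-\rho|\le10^{-5}\|x\|^6$ for complex $x$.

The reward differs from one only at time $k$, when $z_k=2^{-k}$ and $y_i=2^{-i}\Pi(u_{k-1-i})$. If a clique exists, choosing the corresponding nodes as actions gives $v^*=1/(1-\gamma)$.

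Suppose there is no clique. Since $\sum_a\pi_a=1$, each action $u$ has an index $a$ with $|\pi_a(u)|\ge1/k$. Any sequence thus selects one vertex per row, and two of these are nonadjacent. Hence $v^*\le1/(1-\gamma)-2^{-Ck}$. Accuracy $\varepsilon=2^{-Ck}/3$ decides the instance, and then $E\log E=\Theta(k\log k)$. ■

## VI. Conclusions and future work

We have determined the order of the logarithm of the deterministic planning cost for every smoothness profile, for systems with a fixed number of non-contracting directions. Polynomially many model calls suffice, regardless of the state dimension, exactly when the derivative bounds grow no faster than $e^{O(r^2)}$. For analytic models, total computation is within a factor $\log\log(1/\varepsilon)$ in the exponent of being polynomial, and under the exponential time hypothesis that factor cannot be removed.

The constants are large, and SGP is not proposed as a practical controller. Expanding its tree optimistically might combine the worst-case guarantee with the adaptivity of OPC. It also remains open whether randomization changes (1), and whether the same rate can be attained using only trajectories that start at $x_0$.
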